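# Laplacian Constrained Precision Matrix Estimation on Manifolds: Locality and Spectral Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which graph the Laplacian constrained maximum likelihood estimator learns when the signals are samples of a random field at unknown locations on a manifold. The graph is local, with a bandwidth set by the noise variance and the $\ell_1$ penalty, and its weights converge to a universal compactly supported kernel. Its eigenvalues and eigenvectors converge to those of a weighted Laplace–Beltrami operator. This holds in every dimension and, with a suitable penalty, whenever the number of signals grows faster than the logarithm of the number of nodes. On surfaces we also treat a fixed number of noiseless signals with no penalty. The graph then has bounded average degree, and its spectrum converges without tuning or rescaling. The proofs rest on the optimality conditions for effective resistances.

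## 1 Introduction

Graph signal processing uses the eigenvectors of a graph Laplacian as a Fourier basis (Shuman et al., 2013). When the graph is unknown, it is often learned from signals $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ with the combinatorial graph Laplacian estimator (CGLE) of Egilmez et al. (2017):

$$\widehat L=\arg\min_{L}\ -\log{\det}^{\dagger}L+\operatorname{tr}(LS)+\mu\sum_{i\ne j}|L_{ij}|. \tag{1}$$

Here $L$ ranges over the Laplacians of connected weighted graphs on $p$ nodes, $\det^\dagger$ is the pseudo-determinant, $S=n^{-1}\sum_l\mathbf x_l\mathbf x_l^\top$, and $\mu\ge0$.

Pavez (2022) proved that, if the true precision matrix is a Laplacian, the unpenalized CGLE is consistent in the symmetrized Stein loss whenever $\log p=o(n)$. This does not yet justify the learned Fourier basis, for two reasons. The loss averages over the whole spectrum, so it does not see any fixed number of low frequencies. Also, pixels, sensor readings and point cloud attributes are samples of a field on a continuous domain, and their precision matrix is rarely a Laplacian.

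We study (1) for such data. The estimator is given neither the locations of the nodes nor the dimension of the domain. Our contributions are the following.

- The learned weights lie between those of two geometric graphs of comparable radius (Theorem 1).
- The weights converge to a universal kernel, and the spectrum converges to that of a weighted Laplace–Beltrami operator (Theorem 2). With a suitable penalty, $\log p=o(n)$ suffices (Corollary 1).
- On surfaces, spectral convergence also holds with no noise, no penalty and fixed $n$ (Theorem 3).

Section 2 discusses earlier work and Section 3 gives the setting. Sections 4, 5 and 6 contain the three theorems, and Section 7 concludes.

## 2 Related work

**Laplacian estimators.** Guarantees for (1) and its variants concern the Stein loss, the Frobenius norm or edge recovery in a correctly specified model (Ying et al., 2020, 2021; Pavez, 2022). For M-matrices, Soloff et al. (2020) proved consistency in Stein loss and showed that an extreme eigenvalue can nevertheless be inconsistent. Lawrence (2012) proposed essentially the same likelihood for manifold learning, under the name maximum entropy unfolding. We know of no earlier continuum limit for it.

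**Regularization.** Ying et al. (2020) observed that the $\ell_1$ penalty makes the CGLE denser, and proved that a sufficiently large penalty of order $p$ makes it complete. Theorem 1 gives the order of the degrees below that level. The penalty acts as a bandwidth.

**Continuum limits.** Spectral convergence is well understood when the weights come from a prescribed kernel (Burago et al., 2014; García Trillos and Slepčev, 2018; Calder and García Trillos, 2022). Armstrong and Venkatraman (2023) reach bounded average degree by homogenization. We borrow the variational framework of these papers. The additional difficulty in (1) is that each weight depends on all the data.

The closest result for optimized weights is by Zhang et al. (2023). They use quadratically regularized optimal transport and prove pointwise consistency for an explicit first order approximation of the optimizer. Their regularizer is essentially the first term of the series in (9) below. The remaining terms make our optimality conditions nonlocal, and we analyze the exact optimizer.

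## 3 Preliminaries

Limits are taken as $p\to\infty$. Positive constants $c,C$ do not depend on $p$ and may change from line to line. Eigenvalues are listed in increasing order.

**Graphs.** Let $g_{ij}=e_i-e_j$. A Laplacian $L=\sum_{i<j}w_{ij}g_{ij}g_{ij}^\top$ has effective resistances $r_{ij}=g_{ij}^\top L^\dagger g_{ij}$. They form a metric and decrease when weights increase. Moreover, for every vector $f$ and nonempty node set $A$,

$$(f_i-f_j)^2\le r_{ij}\,f^\top Lf,\qquad \sum_{e\subset A}w_er_e\le|A|-1, \tag{2}$$

with equality in the second bound when $A$ contains all nodes (Lyons and Peres, 2016). Set

$$h_{ij}=2\mu+\frac1n\sum_{l=1}^n(\mathbf x_l(i)-\mathbf x_l(j))^2 .$$

The objective in (1) equals $\sum_{i<j}w_{ij}h_{ij}-\log\det^\dagger L$. If all $h_{ij}>0$, it has a unique minimizer, characterized by

$$\hat r_{ij}\le h_{ij},\quad\text{with equality if }\hat w_{ij}>0 \tag{3}$$

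(Pavez and Ortega, 2019; Pavez, 2022).

**Geometry.** Let $M$ be a closed connected smooth Riemannian manifold of dimension $d$, or a convex body in $\mathbb R^d$. Let $\rho$ be a continuous positive probability density on $M$. Node $i$ has a location $z_i\in M$. An *$r$-partition* divides $M$ into at most $Cr^{-d}$ cells of diameter at most $r$ and volume at least $cr^d$.

We write $\Delta_au=-\rho^{-1}\operatorname{div}(\rho^a\nabla u)$ for the operator on $L^2(\rho)$ with form $\int|\nabla u|^2\rho^a$ on $H^1(M)$. Its eigenfunctions are continuous. Let $\|f\|_\circ^2=p^{-1}\sum_if_i^2$, where functions on $M$ are evaluated at the $z_i$.

Matrices $A_p$ *converge spectrally* to $\sigma\Delta_a$ if, for each fixed $j$, $\lambda_j(A_p)\to\sigma\lambda_j(\Delta_a)$ and the $\|\cdot\|_\circ$-distance from any normalized $j$th eigenvector to the eigenspace of $\lambda_j(\Delta_a)$ tends to zero. We write $f_p\to u$ if $\|f_p-v\|_\circ\to\|u-v\|_{L^2(\rho)}$ for all continuous $v$. The following standard criterion is proved in the appendix.

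**Lemma 1.** *Suppose $p^{-1}\sum_i\delta_{z_i}$ converges weakly to $\rho$. Let $A_p\succeq0$, $\mathcal E_p(f)=p^{-1}f^\top A_pf$, and $\mathcal E(u)=\sigma\int|\nabla u|^2\rho^a$ with $\sigma>0$. Then $A_p$ converges spectrally to $\sigma\Delta_a$ if:*

*(i) every sequence with $\|f_p\|_\circ^2+\mathcal E_p(f_p)$ bounded has a subsequence along which $f_p\to u\in H^1$ and $\mathcal E(u)\le\liminf\mathcal E_p(f_p)$;*

*(ii) for every smooth $u$ there are $f_p\to u$ with $\limsup\mathcal E_p(f_p)\le\mathcal E(u)$.*

**Signals.** Each signal is an independent copy of $(F(z_i))_{i\le p}$ plus independent white noise of fixed variance $\alpha_0\geq 0$. Here $F$ is a random field with semivariogram $\gamma(x,y)=\frac12\mathbb E(F(x)-F(y))^2$. Thus

$$\mathbb Eh_{ij}=2\alpha+2\gamma(z_i,z_j),\qquad\alpha=\alpha_0+\mu .$$

**Assumption 1.** The function $\gamma$ is continuous and positive off the diagonal. For some $\beta\in(0,2]$, $\gamma(x,y)/\operatorname{dist}(x,y)^\beta\to1$ uniformly as $\operatorname{dist}(x,y)\to0$. If $\beta\le1$, we also require $d\ge2$ and, for all $x$, all $r>0$ and all finitely supported probability measures $P$,

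$$\mathbb E\Big(F(x)-\int F\,dP\Big)^2\ge c\,r^\beta\,P\{y:\operatorname{dist}(x,y)>r\}^2. \tag{4}$$

Smooth fields on a closed manifold satisfy this with $\beta=2$, provided they separate points and $\frac12\mathbb E[dF\otimes dF]$ is nondegenerate and is taken as the metric.

After rescaling distances, the assumption also holds for Matérn fields on $\mathbb R^N\supset M$ of smoothness $\nu\ne1$, with $\beta=\min(2\nu,2)$. To check (4), apply Cauchy–Schwarz in the reproducing kernel space $H^{\nu+N/2}$ to a bump of height one and radius $cr$. Its squared norm is $O(r^{-2\nu})$.

For $\alpha>0$, possibly depending on $p$, define

$$\varepsilon=(\alpha/p)^{1/(d+\beta)},\qquad k=p\varepsilon^d=\alpha\varepsilon^{-\beta},\qquad t_{ij}=\operatorname{dist}(z_i,z_j)/\varepsilon .$$

**Assumption 2.** We have $\varepsilon\to0$, and:

(a) there are densities $\rho_p\to\rho$ uniformly and a partition $U_1,\dots,U_p$ of $M$ with $\int_{U_i}\rho_p=1/p$ and $\max_i\sup_{x\in U_i}\operatorname{dist}(x,z_i)=o(\varepsilon)$;

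(b) $\max_{i\ne j}|h_{ij}-2\alpha-2\gamma(z_i,z_j)|=o(\varepsilon^\beta)$.

This assumption is deterministic, and Corollary 1 verifies it for random data. Part (a) implies that $k\to\infty$ and that every ball of radius comparable to $\varepsilon$ contains $\asymp k$ nodes. We write $i(x)=i$ for $x\in U_i$, and $\pi_i$ for the uniform probability vector on $\{l:t_{il}\le1\}$.

## 4 Locality

**Theorem 1.** *Under Assumptions 1 and 2, for all large $p$ and all $i\ne j$,*

$$\frac{c}{\alpha k}\mathbf 1\{t_{ij}\le c\}\le\hat w_{ij}\le\frac{C}{\alpha k}\mathbf 1\{t_{ij}\le C\}.$$

*The matrix $K=I-\alpha\widehat L$ is symmetric and stochastic, with $K_{ii}\asymp1/k$.*

In particular, every node has $\asymp p^{\beta/(d+\beta)}\alpha^{d/(d+\beta)}$ neighbors.

When $\mu=0$, the filter $K$ denoises a new signal with mean squared error $O(\varepsilon^\beta+\alpha/k)=O(p^{-\beta/(d+\beta)})$ at every node. This is the classical nonparametric rate for smoothness $\beta/2$ (Stone, 1982). The estimator selects this bandwidth without knowing $d$ or $\beta$.

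### 4.1 Proof of Theorem 1

Put $q_{ij}=(h_{ij}/2-\alpha)/\varepsilon^\beta$ for $i\neq j$, and $q_{ii}=0$. Uniformly,

$$ct_{ij}^\beta-o(1)\le q_{ij}\le Ct_{ij}^\beta+o(1).$$

For $b\perp\mathbf 1$ let $\|b\|_*^2=b^\top(I-K)^\dagger b$. Since $(1-t)^{-1}=1+t+t^2/(1-t)$,

$$\|b\|_*^2=\|b\|_2^2+b^\top Kb+\|Kb\|_*^2. \tag{5}$$

Define the pseudometric $D_{ij}=\|Kg_{ij}\|_*$. We have $\hat r_{ij}=\alpha\|g_{ij}\|_*^2$ and $h_{ij}=\alpha(2+2q_{ij}/k)$. Hence (3) becomes

$$2K_{ij}=\big(K_{ii}+K_{jj}+D_{ij}^2-2q_{ij}/k\big)_+,\qquad i\ne j. \tag{6}$$

**Part 1: the diagonal.** Fix $i$, and let $P_j=\hat w_{ij}/\widehat L_{ii}$ with $P_i=0$. The vector $v=e_i-P=\widehat Le_i/\widehat L_{ii}$ sums to zero, so

$$\frac1{\widehat L_{ii}}=v^\top\widehat L^\dagger v=\sum_jP_j\hat r_{ij}-\frac12\sum_{j\ne l}P_jP_l\hat r_{jl}\ge\sum_jP_jh_{ij}-\frac12\sum_{j\ne l}P_jP_lh_{jl}.$$

We used the equality in (3) for the first sum and the inequality for the second. Let $V_i=\mathbb E(F(z_i)-\sum_jP_jF(z_j))^2$. Inserting Assumption 2(b) and dividing by $\alpha$ gives

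$$\frac1{1-K_{ii}}\ge1+\|P\|_2^2+\frac{\varepsilon^{-\beta}V_i-o(1)}k. \tag{7}$$

Therefore $-o(1/k)\le K_{ii}<1$. The absolute row sums of $K$, and hence its operator norm, are at most $2$.

**Part 2: nearby nodes.** Let $t_{ij}\le4$, allowing $i=j$. By averaging, there is $l\notin\{i,j\}$ with $t_{il}\le1$ and $K_{il}+K_{jl}\le C/k$. By (6), $K_{ii}+K_{ll}+D_{il}^2\le C/k$, and likewise with $j$ in place of $i$. Part 1 now gives

$$K_{ii}\le C/k,\qquad D_{ij}^2\le C/k\quad\text{if }t_{ij}\le4 .$$

In particular $\|K(e_i-\pi_i)\|_*^2\le C/k$. Since $K$ commutes with $(I-K)^\dagger$, it follows for all $i,j$ that

$$D_{ij}^2\le C/k+C\|\pi_i-\pi_j\|_*^2. \tag{8}$$

**Part 3: the case $\beta>1$.** Let $t_{ij}\le2$, $b=\pi_i-\pi_j$ and $v=(I-K)^\dagger b$. By (5) and Part 2, $\|b\|_*^2\le C/k$. Since $v=b+Kv$, any $l,m$ in the support of $\pi_i+\pi_j$ satisfy

$$|v_l-v_m|\le|b_l-b_m|+D_{lm}\|b\|_*\le C/k .$$

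The vector $v$ is harmonic at all other nodes. By the maximum principle, $\max v-\min v\le C/k$.

Arbitrary $i,j$ are joined by a chain of at most $1+t_{ij}$ such steps. Adding the potentials along the chain shows that $(I-K)^\dagger(\pi_i-\pi_j)$ has oscillation at most $C(1+t_{ij})/k$. Thus $\|\pi_i-\pi_j\|_*^2\le C(1+t_{ij})/k$, and (6) and (8) yield

$$kK_{ij}\le(C+Ct_{ij}-ct_{ij}^\beta)_+ .$$

This is the upper bound. The vector $P$ therefore has at most $Ck$ nonzero entries, so $\|P\|_2^2\ge c/k$. By (7), $K_{ii}\ge c/k$. Dropping $D_{ij}^2$ in (6) gives the lower bound.

**Part 4: the case $\beta\le1$.** Part 2 and (7) give $V_i\le C\varepsilon^\beta$. By (4), at least half the mass of $P$ lies within $C\varepsilon$ of $z_i$. Again $\|P\|_2^2\ge c/k$, and the lower bounds follow as in Part 3.

Lemma 3(d) in the appendix now applies to $K$. Together with (6) and (8), it gives $kK_{ij}\le(C\log^2(2+t_{ij})-ct_{ij}^\beta)_+$, which is the upper bound. ∎

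## 5 Spectral consistency

Let $\mathcal K$ be the set of even, bounded, compactly supported probability densities on $\mathbb R^d$. With $\hat\kappa$ denoting the Fourier transform, define

$$\varphi(t)=-t-\log(1-t)=\sum_{m\ge2}\frac{t^m}m,\qquad \mathcal J(\kappa)=\int\varphi(\hat\kappa(\xi))\frac{d\xi}{(2\pi)^d}+\int|y|^\beta\kappa(y)\,dy. \tag{9}$$

The first integral is finite on $\mathcal K$ and equals $\sum_{m\ge2}\kappa^{*m}(0)/m$. Put $s(x)=\rho(x)^{-1/(d+\beta)}$. We identify a radial function with its profile.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal J$ has a unique minimizer $\kappa_\star\in\mathcal K$. It is radial, and*

$$\varepsilon^{-d}\iint_{M\times M}\Big|\alpha k\,\hat w_{i(x)i(y)}-s(x)^\beta\kappa_\star\Big(\frac{\operatorname{dist}(x,y)}{\varepsilon s(x)}\Big)\Big|^2dx\,dy\to0. \tag{10}$$

*Moreover, with $\sigma=\frac1{2d}\int|y|^2\kappa_\star$,*

$$\alpha\varepsilon^{-2}\widehat L\quad\text{converges spectrally to}\quad\sigma\,\Delta_{1-2/(d+\beta)} .$$

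The kernel $\kappa_\star$ and the constant $\sigma$ depend only on $d$ and $\beta$. The limit depends on the covariance of $F$ only through its behavior at the diagonal.

**Corollary 1.** *Let Assumption 1 hold. Let the $z_i$ be i.i.d. with density $\rho$ and independent of the fields and noise, and let the entries of the signals be uniformly sub-Gaussian. Theorems 1 and 2 hold in probability in each of the following cases.*

1. *$\alpha_0>0$, $\mu=0$ and $n\gg p^{2\beta/(d+\beta)}\log p$.*
2. *$\log p=o(n)$ and $\max\{1,\,p(\log p/n)^{(d+\beta)/(2\beta)}\}\ll\mu\ll p$.*

*They also hold, with $\beta=2$, for a fixed set of noiseless smooth signals that embed a closed manifold $M$, provided $p^{-2/d}(\log p)^{1+2/d}\ll\mu\ll p$.*

*Proof.* In all cases $\varepsilon\to0$ and $k/\log p\to\infty$. Following Calder and García Trillos (2022), choose $\eta\to0$ with $k\eta^d/\log p\to\infty$ and take an $\eta\varepsilon$-partition. By Chernoff's bound, every cell contains $1+o(1)$ times its expected number of nodes. Let $\rho_p$ be the resulting histogram, and split each cell equally among its nodes. This gives Assumption 2(a).

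In cases 1 and 2, Bernstein's inequality bounds the error in (b) by $C\sqrt{\log p/n}=o(\varepsilon^\beta)$. For fixed signals, let $F$ be one of them chosen uniformly. The error in (b) is then zero. ∎

Assumption 2(a) also holds for a regular grid in a rectangle whenever $k\to\infty$. The limiting eigenfunctions are then products of cosines. So, for noisy Matérn images, the low frequency eigenspaces of the CGLE converge to those of the discrete cosine transform.

### 5.1 Proof of Theorem 2

For $A=I-\alpha L$, let $\Phi(A)$ be the sum of $\varphi$ over the eigenvalues of $A$ on $\mathbf 1^\perp$. Up to an additive constant, $\varepsilon^d$ times the objective in (1) is

$$J_p(A)=\varepsilon^d\Phi(A)+\frac1p\sum_{i,j}A_{ij}q_{ij}.$$

Thus $K$ minimizes $J_p$. Note that $q_{ij}=t_{ij}^\beta+o(1)$ for bounded $t_{ij}$. Put $\mathcal J_\star=\inf_{\mathcal K}\mathcal J$ and $Z=\int s^{-d}=\int\rho s^\beta$.

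**Part 1: $\limsup J_p(K)\le Z\mathcal J_\star$.** The infimum $\mathcal J_\star$ is approached by continuous radial kernels that are positive at zero. Indeed, averaging over rotations does not increase the convex functional $\mathcal J$. Mollifying with a radial bump whose transform lies in $[0,1]$ does not increase its first term, and changes the second arbitrarily little. Mixing in a small multiple of that bump gives positivity at zero.

Fix such a $\kappa$. Symmetrize the matrix with entries $k^{-1}s(z_i)^\beta\kappa(t_{ij}/s(z_i))$. By Assumption 2(a), its row sums are at most $1+o(1)$, and they equal $1+o(1)$ at distance $C\varepsilon$ or more from $\partial M$. Multiply it by $1-o(1)$ to obtain $A^0$ with row sums $1-\eta_i\le1$.

For $i,j$ in the same cell of an $\varepsilon$-partition, add $\eta_i\eta_j/\sum_{l\in\text{cell}}\eta_l$ to $A^0_{ij}$, with $0/0=0$. The result $A$ is symmetric and stochastic, and

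$$\|A-A^0\|_F^2\le\sum_{\text{cells}}\max_{i\in\text{cell}}\eta_i^2=o(\varepsilon^{-d}).$$

Both matrices have operator norm at most one and squared Frobenius norm $O(\varepsilon^{-d})$. So the correction changes $\varepsilon^d\operatorname{tr}A^m$ by $o(1)$ for each $m\ge2$. It also has range $C\varepsilon$ and total mass $o(p)$. Riemann sums now give

$$\varepsilon^d\operatorname{tr}A^m\to Z\kappa^{*m}(0),\qquad\frac1p\sum_{i,j} A_{ij}q_{ij}\to Z\int|y|^\beta\kappa .$$

By polynomial approximation, $\varepsilon^d\operatorname{tr}\psi(A)\to Z(2\pi)^{-d}\int\psi(\hat\kappa)$ whenever $\psi(t)/t^2$ is continuous on $[-1,1]$. By Lemma 3(c), the eigenvalues within $\delta$ of $1$ contribute at most $C\delta^{d/2}\log(1/\delta)$ to $\varepsilon^d\Phi(A)$. Hence $J_p(K)\le J_p(A)\to Z\mathcal J(\kappa)$.

**Part 2: a lower bound with remainder.** By Vitali's covering theorem and a diagonal argument, all but $o(1)$ of the volume of $M$ is covered by finitely many disjoint patches $Q$ with the following property. Each is a $(1+o(1))$-bi-Lipschitz image of a cube whose side $\ell_Q$ satisfies $\varepsilon\ll\ell_Q\ll1$, uniformly in $Q$. Let $s_Q$ be a value of $s$ on $Q$, and rescale the cube to $[0,R)^d$ with $R=R_Q=\ell_Q/(\varepsilon s_Q)$.

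Put $\theta=1-\varepsilon$. The operator on $L^2(\rho_p)$ with kernel $\theta pK_{i(x)i(x')}$ has the same nonzero eigenvalues as $\theta K$. Compress it to $Q$ and transfer it unitarily to $L^2([0,R)^d)$. The resulting symmetric kernel is

$$H_Q(y,y')=(1+o(1))\,s_Q^{-\beta}\,kK_{i(y)i(y')},$$

which we extend by zero outside the cube. By Theorem 1, $0\le H_Q\le C\mathbf 1\{|y-y'|\le C\}$. Its rows integrate to $1+o(1)$ away from the boundary of the cube. Define

$$\kappa_Q(v)=R^{-d}\int H_Q(y,y+v)\,dy,\qquad\Gamma_Q=\int_{[0,R)^d}\int|H_Q(y,y+v)-\kappa_Q(v)|^2dv\,dy .$$

The $\kappa_Q$ are even and uniformly bounded, with uniformly bounded supports and masses tending to one.

The diagonal entries of $H_Q$ in the Fourier basis of the cube are $\hat\kappa_Q(\xi)\in[-\theta,\theta]$, for $\xi\in(2\pi/R)\mathbb Z^d$. By Parseval's identity, $\|H_Q\|_{HS}^2=\sum_\xi\hat\kappa_Q(\xi)^2+\Gamma_Q$.

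The function $\psi(t)=\varphi(t)-t^2/8$ is convex and nonnegative on $[-1,1)$. By Jensen's inequality, $\sum_a\psi(\langle e_a,He_a\rangle)\le\operatorname{tr}\psi(H)$ for any orthonormal family $(e_a)$; this is Peierls' inequality. Apply it to the Fourier bases of all patches together, and add the quadratic terms:

$$\Phi(K)+\log\frac1\varepsilon\ \ge\ \operatorname{tr}\varphi(\theta K)\ \ge\ \sum_Q\Big(\sum_\xi\varphi(\hat\kappa_Q(\xi))+\frac{\Gamma_Q}8\Big).$$

Since $\kappa_Q\ge0$, Poisson summation gives $\sum_\xi\hat\kappa_Q(\xi)^m\ge R^d\kappa_Q^{*m}(0)$ for $m\ge2$.

Put $Z_Q=(\varepsilon R_Q)^d$, so that $\sum_QZ_Q\to Z$. Because $\rho s^{d+\beta}=1$, the second term of $J_p(K)$ is at least $\sum_QZ_Q\int|v|^\beta\kappa_Q-o(1)$. Altogether,

$$J_p(K)\ge\sum_QZ_Q\,\mathcal J(\kappa_Q)+\frac{\varepsilon^d}8\sum_Q\Gamma_Q-o(1). \tag{11}$$

**Part 3: the kernel.** Choose one patch for each $p$. Along a subsequence, $\kappa_Q$ converges weakly in $L^2$ to some $\kappa\in\mathcal K$, and $\hat\kappa_Q\to\hat\kappa$ pointwise. Fatou's lemma for $\psi$ and Plancherel's identity give

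$$\mathcal J(\kappa_Q)\ge\mathcal J(\kappa)+\tfrac18\|\kappa_Q-\kappa\|_2^2-o(1). \tag{12}$$

Consequently $\min_Q\mathcal J(\kappa_Q)\ge\mathcal J_\star-o(1)$. Comparing (11) with Part 1 shows that $\varepsilon^d\sum_Q\Gamma_Q\to0$. It also shows that $\mathcal J(\kappa_Q)\to\mathcal J_\star$ uniformly outside a set of patches of total weight $\sum Z_Q=o(1)$.

On the remaining patches, (12) shows that every weak limit is a minimizer and a strong limit. By strict convexity the minimizer $\kappa_\star$ is unique, and hence radial. Thus

$$\varepsilon^d\sum_Q\int_{[0,R_Q)^d}\int|H_Q(y,y+v)-\kappa_\star(v)|^2dv\,dy\to0 .$$

Changing variables gives (10). The distortions by $1+o(1)$ are handled by approximating $\kappa_\star$ in $L^2$ by continuous radial functions. Pairs outside a common patch, or inside a common $U_i$, contribute $o(1)$ by Theorem 1.

**Part 4: the spectrum.** We check Lemma 1 for $A_p=\varepsilon^{-2}(I-K)$. Given $f_p$, put

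$$u_p(x)=(f_p)_{i(x)},\qquad G_p(x,v)=\frac{u_p(\exp_x\varepsilon v)-u_p(x)}\varepsilon .$$

In a convex body, $\exp_xv=x+v$, and integrands are set to zero when this point leaves $M$. Then

$$\mathcal E_p(f_p)=\frac12\int_M\int_{|v|\le C}a_p\,G_p^2\,dv\,dx .$$

Here $a_p(x,v)$ is $kK_{i(x)i(y)}\rho_p(x)\rho_p(y)$ times the Jacobian of $\exp_x$, with $y=\exp_x\varepsilon v$. The $a_p$ are uniformly bounded, and by (10) they converge in measure to $a=\rho s^{-d}\kappa_\star(v/s)$. Since $\kappa_\star$ is radial,

$$\frac12\int a\,\langle\nabla u,v\rangle^2dv=\sigma\rho^{1-2/(d+\beta)}|\nabla u|^2 .$$

If $f_p$ is the restriction of a smooth $u$, then $G_p\to\langle\nabla u,v\rangle$ boundedly and almost everywhere. This proves (ii).

For (i), Lemma 3(a,b) gives a subsequence with $u_p\to u$ in $L^2$ and $G_p\rightharpoonup G$ weakly in $L^2$. The geodesic flow preserves $dv\,dx$, so the difference quotient can be moved onto a smooth test function. This identifies $G=\langle\nabla u,v\rangle$ and shows that $u\in H^1$. Finally $\sqrt{a_p}\,G_p\rightharpoonup\sqrt a\,G$, and weak lower semicontinuity of the norm proves (i). ∎

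## 6 Surfaces without noise or penalty

When $\alpha=0$ there is no bandwidth. Write $z_i=n^{-1/2}(\mathbf x_1(i),\dots,\mathbf x_n(i))$, so that $h_{ij}=|z_i-z_j|^2$.

**Theorem 3.** *There is a universal constant $\sigma_0>0$ with the following property. Let $M\subset\mathbb R^n$ be a closed connected smooth surface, let the $z_i$ be i.i.d. with continuous positive density $\rho$ on $M$, and let $\mu=0$. Then, in probability, $\widehat L$ has $O(p)$ edges and converges spectrally to $\sigma_0\Delta_1$.*

The weights now remain random in the limit, and $\sigma_0$ is a homogenized conductivity.

For a finite point set $V$, let $L_V$ be its CGLE, with weights $w^V$. It is continuous in the pairwise distances and homogeneous of degree $-2$ in them. To localize it, we use the symmetrized Stein loss of Pavez (2022) to compare two estimators with each other.

**Lemma 2.** *Split $V$ into nonempty sets $A$ and $A'$, and suppose $N$ edges of $L=L_V$ join them. Obtain $\widetilde L$ from $L_A+L_{A'}$ by adding each of these edges with weight $1/h_e$. Then*

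$$\sum_{i,j}\frac{(L_{ij}-\widetilde L_{ij})^2}{L_{ii}\widetilde L_{jj}}\le4N .$$

*Proof.* Let $p=|V|$. By (3) for $A$ and $A'$ and monotonicity of resistances, $\tilde r_e\le h_e$ for every edge $e$ of $L$. So (2) and (3) give

$$\operatorname{tr}(L\widetilde L^\dagger)\le\sum_ew_eh_e=p-1,\qquad\operatorname{tr}(\widetilde LL^\dagger)\le\sum_e\tilde w_eh_e=p-2+N .$$

With $E=L-\widetilde L$, it follows that

$$\operatorname{tr}(EL^\dagger E\widetilde L^\dagger)=\operatorname{tr}(L\widetilde L^\dagger)+\operatorname{tr}(\widetilde LL^\dagger)-2(p-1)\le N .$$

Since $L\preceq2\operatorname{diag}L$, we have $L^\dagger\succeq(2\operatorname{diag}L)^{-1}$ as forms on $\mathbf 1^\perp$. The same holds for $\widetilde L$. As $E\mathbf 1=0$, the claim follows. ∎

### 6.1 Proof of Theorem 3

We check Lemma 1 for $\mathcal E_p(f)=p^{-1}f^\top\widehat Lf$. Let $B(x,r)$ be the Euclidean ball with center $x$ and radius $r/\sqrt p$, and let $\mathcal E(f;B)=\sum_{e\subset B}\hat w_e(g_e^\top f)^2$.

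**Part 1: a local Poincaré inequality.** Fix a small $\delta_0=\delta_0(M)$. Call $i,j$ *neighbors* if $|z_i-z_j|\le\delta_0$ and the open ball with diameter $z_iz_j$ contains no sample point. These are the short edges of the Gabriel graph.

For an edge of $\widehat L$, $h_{ij}=\hat r_{ij}$ is at most the sum of $h$ along any path from $i$ to $j$. With probability tending to one the sample is $o(1)$-dense, so some path has sum $o(1)$. A point $z_l$ in the ball would give $h_{il}+h_{lj}<h_{ij}$. Hence every edge joins neighbors.

Fix a large $C_0$. Let $\ell(x)$ be the least positive integer such that, for all $r\ge\ell(x)$, the ball $B(x,r)$ contains at most $C_0r^2$ points and none of them has a neighbor outside $B(x,2r)$. A neighbor at scaled distance $r'\geq 2r$ forces an empty ball of scaled radius $cr'$, centered in $M\cap B(x,2r')$. Chernoff's bound and a union bound over dyadic scales give $\mathbb P(\ell(x)>t)\le Ce^{-ct^2}$.

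We claim that, for $b\ge1$ and $z_i,z_j\in B(x,b)$,

$$p(f_i-f_j)^2\le Cb^2\,\mathcal E\big(f;B(x,e^{Cb^2}\ell(x))\big). \tag{13}$$

Let $r_0=\max(b,\ell(x))$ and $\Lambda\geq 2$. Let $\chi$ equal $1$ on $B(x,r_0)$, vanish outside $B(x,\Lambda r_0)$, and be affine in the logarithm of the radius in between.

Group the edges by the dyadic size $r\ge r_0$ of the radius of their inner endpoint, putting smaller radii in the first group. The edges of one group lie in $B(x,4r)$, so (2) gives $\sum\hat w_eh_e\le Cr^2$ over the group. Along each of them $\chi$ has slope at most $\sqrt p/(r\log\Lambda)$. Only $O(\log\Lambda)$ groups contribute, so $\chi^\top\widehat L\chi\le Cp/\log\Lambda$.

Truncate $f-f_j$ to the interval between $0$ and $f_i-f_j$, and multiply by $\chi$. Applying (2) and (3) to this vector gives

$$(f_i-f_j)^2\le\frac{4b^2}p\Big(2\,\mathcal E(f;B(x,\Lambda r_0))+(f_i-f_j)^2\frac{Cp}{\log\Lambda}\Big).$$

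Taking $\log\Lambda$ to be a large multiple of $b^2$ proves (13).

**Part 2: interpolation and compactness.** Fix a closed coordinate square $\Omega$. We work in a slightly larger square $\Omega'$ inside the chart. Tile the chart by cells of side $b_0/\sqrt p$, with $b_0$ a large constant. Any $m$ given cells are all empty with probability at most $e^{-cb_0^2m}$.

For dyadic $t\le p^{1/4}$, call a cell *$t$-crossed* if both rectangles of $(4t+1)\times(2t+1)$ cells centered at it, horizontal and vertical, have a lengthwise crossing by occupied cells. Failure forces a path of $2t+1$ empty cells, with diagonal steps allowed. Counting such paths bounds the failure probability by $Ce^{-t}$. We may therefore assume that all cells are crossed at the largest scale.

Let $m_\square$ be the least scale from which the cell $\square$ is always crossed. Choose a sample point $a(\square)$ on a horizontal crossing at that scale. A horizontal crossing at scale $t$ meets the vertical crossings of the same cell at scales $t$ and $2t$, and those of adjacent cells at scale $t$. So, for adjacent cells, $a(\square)$ and $a(\square')$ are joined by occupied cells within distance $C\max(m_\square,m_{\square'})$.

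Apply (13) along this path. We obtain random variables $T_\square\ge1$, not depending on $f$ and with uniform exponential tails, such that

$$p\,(f_{a(\square)}-f_{a(\square')})^2\le CT_\square^4\,\mathcal E(f;B(\square,T_\square)).$$

Here a cell is identified with its center. We take $T_\square\ge C(m_\square+\ell(\square))$. Then $\square$ contains at most $CT_\square^2$ points, each with at most $CT_\square^2$ neighbors.

The average $p^{-1}\sum_\square T_\square^{21}$ is bounded in probability, which gives the bound on the number of edges. Outside an event of arbitrarily small probability we may assume that this average is at most $C$.

Let $u_p$ be the piecewise bilinear function with value $f_{a(\square)}$ at the center of $\square$. Since $(1+|y|)^{-3}$ is summable over $\mathbb Z^2$,

$$\sum_\square T_\square^{-3}\,\mathcal E(f;B(\square,T_\square))\le Cf^\top\widehat Lf .$$

Hölder's inequality now yields

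$$\|\nabla u_p\|_{L^{3/2}(\Omega')}^2\le C\mathcal E_p(f). \tag{14}$$

Put $\tilde f_i=f_{a(\square)}$ and $T_i=T_\square$ for $z_i\in\square$. For every $T\geq1$,

$$\sum_{i:T_i\le T}(f_i-\tilde f_i)^2\le C(T)\,\mathcal E_p(f),\qquad\frac1p\sum_{i:T_i>T}(f_i-\tilde f_i)^2\le\frac CT\,\mathcal E_p(f). \tag{15}$$

The first bound follows from (13). The second follows from (2) and (3), which give $(f_i-\tilde f_i)^2\le CT_i^2\mathcal E_p(f)$.

For continuous $v$, Cauchy–Schwarz over the cells bounds $\|\tilde f-v\|_\circ$, restricted to $\Omega$, by $C\|u_p-v\|_{L^4(\Omega')}+o(1)$. There is no error term if $v$ is constant.

Now suppose $\|f_p\|_\circ^2+\mathcal E_p(f_p)$ is bounded. Taking $v$ to be the mean of $u_p$ shows that these means are bounded. By (14) and Rellich's theorem, a subsequence of $u_p$ converges in $L^4$ to some $u\in W^{1,3/2}$. By (15), $f_p\to u$ on $\Omega$. Finitely many squares cover $M$, and the limits agree on overlaps. This proves the compactness in Lemma 1(i).

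**Part 3: the local limit.** Let $g(x)$ be the metric tensor in the chart. The *picture at $x$* consists of the sample mapped by

$$z\mapsto\sqrt{p\rho(x)}\,g(x)^{1/2}(z-x),$$

together with the neighbor relation and the weights $\hat w/(p\rho(x))$. Draw $x$ from $\rho$ conditioned on $\Omega$, independently of the sample.

The points converge locally in law to a unit Poisson process $\omega=\{y_i\}$, independent of $x$. By the tail bound on $\ell$, the neighbor relation converges to the Gabriel graph of $\omega$. The weights are tight because $\hat w_e\le1/h_e$. Let $(x,\omega,w)$ be any limit point. Given $x$, it is stationary, because a shift of order $p^{-1/2}$ changes the law of $x$ by $o(1)$.

Apply Lemma 2 to the points whose pictures lie in a disc $D$ of radius $R$, and pass to the limit. Write $w^D$ for the CGLE weights of $\omega\cap D$. Let $b_i$ be the sum of $|y_i-y_j|^{-2}$ over the neighbors $j$ of $i$, and let $\tau_j=\sum_lw^D_{jl}|y_j-y_l|^2$. The closest point to $y_j$ is a neighbor, so $\sum_l w^D_{jl}\le b_j\tau_j$. We obtain

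$$\sum_{i\ne j\text{ in }D}\frac{(w_{ij}-w_{ij}^D)^2}{b_ib_j(1+\tau_j)}\le4N(D),\qquad\sum_{j\text{ in }D}\tau_j\le2|\omega\cap D|,$$

where $N(D)$ counts the Gabriel edges leaving $D$. We have $\mathbb EN(D)=O(R)$.

Center $D$ at $RU$, with $U$ independent and uniform in the unit disc. By stationarity, the terms of these two sums that lie in a fixed bounded window have expected totals $O(1/R)$ and $O(1)$, respectively. Hence $w^D\to w$ locally in probability as $R\to\infty$.

Since $U$ is independent of $(\omega,w)$, it follows that $w$ is a function of $\omega$ alone. This function is the same for all limit points, surfaces and densities. The law $\mathsf P$ of $(\omega,w)$ is rotation invariant. It is also ergodic, being a stationary factor of the Poisson process.

The conditional law of $x$ and its picture, given the sample, converges in probability to the same limit. Indeed, any limit of these random laws disintegrates over $x$ into stationary laws with mean $\mathsf P$, and an ergodic law is extreme among stationary laws. It therefore suffices to treat a deterministic sequence of samples for which this convergence, the weak convergence to $\rho$, and the bounds of Parts 1 and 2 all hold.

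**Part 4: the constant $\sigma_0$ and condition (ii).** We use the subadditive method of Dal Maso and Modica (1986). For $Q\subset\mathbb R^2$, put

$$\mathcal E_Q(\phi)=\frac12\sum_{y_i\in Q}\sum_jw_{ij}(\phi_i-\phi_j)^2 .$$

Call a point *free* if it and all its neighbors lie in $Q$. Let $\nu_Q(\xi)$ be the minimum of $\mathcal E_Q(\phi)$ subject to $\phi_i=\xi\cdot y_i$ at all points that are not free.

This is a nonnegative quadratic form in $\xi$, stationary and subadditive in $Q$. It is at most $|\xi|^2$ times the total number of neighbors of points in $Q$, so it is integrable. Let $Q_R=[0,R)^2$ for integer $R$. By the subadditive ergodic theorem (Akcoglu and Krengel, 1981), $R^{-2}\nu_{Q_R}$ converges almost surely and in mean to a deterministic form.

Packing a large square with rotated copies of $Q_R$ shows that this form does not decrease under any rotation. It is therefore $\sigma_0|\xi|^2$ for a universal $\sigma_0\ge0$.

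Let $u$ be smooth. Choose finitely many disjoint coordinate squares covering all but $\eta$ of $M$. For $x$ in these squares, let $\psi_x$ minimize the $\widehat L$-energy of $u+\psi_x$ among vectors supported on the free points of $Q_R$ in the picture at $x$. By the maximum principle, $|\psi_x|\le CR/\sqrt p$.

Let $X_i$ be the set of $x$ whose picture places $z_i$ in $Q_R$. On the squares, take the measure $\mathfrak m=(1-o(1))pR^{-2}\rho\,dx$, normalized so that $\mathfrak m(X_i)\le1$ for all $i$. Then $\mathfrak m(X_i)\to1$ uniformly on compact subsets of the interiors of the squares.

Set $f_p=u+\int\psi_x\,d\mathfrak m$, so that $f_p\to u$. For an edge $ij$, $\psi_x$ vanishes at both ends unless $x\in X_i$. By Jensen's inequality,

$$(g_{ij}^\top f_p)^2\le\int_{X_i}\big(g_{ij}^\top(u+\psi_x)\big)^2d\mathfrak m+(1-\mathfrak m(X_i))(g_{ij}^\top u)^2 .$$

Multiply by $\hat w_{ij}/(2p)$ and sum over $i,j$. The local minima are upper semicontinuous functions of the picture. They are uniformly integrable by Part 2, since $\hat w_{ij}(g_{ij}^\top u)^2\le C$. Part 3 then gives

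$$\limsup\mathcal E_p(f_p)\le\int_{\text{squares}}R^{-2}\,\mathbb E\nu_{Q_R}(\nabla u)\,\rho+C\sqrt\eta ,$$

where gradients are expressed in the frame of the picture. Letting $R\to\infty$ and $\eta\to0$ along a diagonal sequence proves (ii).

Applying (14) to this sequence gives $\|\nabla u\|^2_{L^{3/2}(\Omega)}\le C\sigma_0\int|\nabla u|^2\rho$. Hence $\sigma_0>0$.

**Part 5: the inequality in (i).** Let $f_p\to u$ with bounded energy. To the picture at $x$, attach the values $\phi_i=\sqrt{p\rho(x)}\,((f_p)_i-u_p(x))$ and the function $G=\sqrt{p\rho(x)}\,(u_p-u_p(x))$, written in picture coordinates. By (14) and (15), these are locally tight.

Take a limit in law. Given $x$, it is stationary up to a common additive constant in $(\phi,G)$, and $\mathbb E|\nabla G|^{3/2}<\infty$. By the ergodic theorem, $\nabla G(R\,\cdot)$ converges almost surely, weakly in $L^{3/2}_{\rm loc}$, to a shift invariant random vector $\xi$. Uniform integrability and $\nabla u_p\rightharpoonup\nabla u$ give $\mathbb E[\xi\mid x]=\nabla u(x)$.

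By Rellich's theorem, there are constants $c_R$ with $(G(Ry)-c_R)/R\to\xi\cdot y$ in $L^1(Q_1)$. The difference between $\phi_i$ and the mean of $G$ on the unit cell of $y_i$ is a finite stationary field. So, for fixed $\eta>0$, the quantity

$$\zeta_i=\phi_i-c_R-\xi\cdot y_i$$

satisfies $|\zeta_i|\le\eta^2R$ in all but $o(R^2)$ unit cells of $Q_R$.

Let $\bar\zeta$ be $\zeta$ truncated at $\pm\eta^2R$. Let $\chi$ be a cutoff with Lipschitz constant $1/(\eta R)$ that vanishes outside $Q_R$ and within $\eta R$ of its boundary, and equals one at depth $2\eta R$. For large $R$, the function $\xi\cdot y+\chi\bar\zeta$ is admissible for $\nu_{Q_R}(\xi)$. Its increment along an edge $ij$ is

$$\vartheta(\phi_i-\phi_j)+(1-\vartheta)\,\xi\cdot(y_i-y_j)+O(\eta|y_i-y_j|),\qquad\vartheta\in[0,1].$$

Here $\vartheta=1$ unless an endpoint is truncated or lies in the boundary layer. By the ergodic theorem there are $(O(\eta)+o(1))R^2$ such edges, and $O(R^2)$ edges in all. Each edge satisfies $w_{ij}|y_i-y_j|^2\le1$. Therefore

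$$\nu_{Q_R}(\xi)^{1/2}\le\Big(\mathcal E_{Q_R}(\phi)+(C\eta+o(1))|\xi|^2R^2\Big)^{1/2}+C\eta R .$$

Let $R\to\infty$ and then $\eta\to0$. Stationarity, Fatou's lemma and Jensen's inequality give

$$\mathbb E\,\mathcal E_{Q_1}(\phi)\ge\sigma_0\mathbb E|\xi|^2\ge\sigma_0\mathbb E|\nabla u(x)|^2 .$$

By Fubini's theorem and Fatou's lemma, $\int_\Omega\rho$ times the left side is at most the lower limit of the part of $\mathcal E_p(f_p)$ carried by any neighborhood of $\Omega$. Summing over disjoint squares that exhaust $M$ up to a null set gives

$$\sigma_0\int|\nabla u|^2\rho\le\liminf\mathcal E_p(f_p).$$

In particular $u\in H^1$, and Lemma 1 completes the proof. ∎

## 7 Conclusion

For signals sampled from a field on a manifold, the Fourier basis learned by the CGLE is consistent even though the Gaussian Markov model is misspecified. The Laplacian constraint makes the graph local, and noise or an $\ell_1$ penalty sets its bandwidth. On surfaces neither is needed.

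Our limit theorems do not give rates. Theorem 3 is restricted to surfaces, since the cutoff argument for (13) uses recurrence, and we do not know whether it holds for $d\ge3$. We also do not know whether the sample size in case 1 of Corollary 1 can be reduced without a penalty.

## Appendix: Auxiliary lemmas

*Proof of Lemma 1.* By approximation with continuous functions, the convergence $f_p\to u$ respects sums and inner products.

Take sequences as in (ii) for $j$ smooth functions. By (i) and the parallelogram law, their Gram matrices for $\mathcal E_p$ converge to the Gram matrix for $\mathcal E$. Smooth functions are dense in $H^1$, so the min–max principle gives $\limsup\lambda_j(A_p)\le\sigma\lambda_j(\Delta_a)$.

By (i), the first $j$ normalized eigenvectors then converge along subsequences to an orthonormal family $u_1,\dots,u_j$. On the unit sphere of their span, $\mathcal E$ is at most the limit of $\lambda_j(A_p)$ along the subsequence. The min–max principle gives the reverse inequality.

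Finally, $\mathcal E(u_l)\le\sigma\lambda_l(\Delta_a)$ for each $l$. By induction, $u_l$ is an eigenfunction for $\lambda_l(\Delta_a)$. ∎

**Lemma 3.** *Let Assumption 2(a) hold, with $\varepsilon\to0$. Let $A$ be symmetric with unit row sums and $A_{ij}\ge(c/k)\mathbf 1\{t_{ij}\le c\}$ for $i\ne j$. For $f\in\mathbb R^p$, put $u(x)=f_{i(x)}$ and*

$$\mathcal E_A(f)=\frac{f^\top(I-A)f}{p\varepsilon^2},\qquad E(r)=\int_M\int_{|v|\le r}|u(\exp_xv)-u(x)|^2dv\,dx .$$

*(a) $E(r)\le Cr^{d+2}\mathcal E_A(f)$ for $r\ge\varepsilon$.*

*(b) If $\|f\|_\circ^2+\mathcal E_A(f)$ stays bounded as $p\to\infty$, the functions $u$ are precompact in $L^2$.*

*(c) $\lambda_j(I-A)\ge c\min\{1,\varepsilon^2j^{2/d}\}$ for $j\ge2$.*

*(d) If $d\ge2$, then $(\pi_i-\pi_j)^\top(I-A)^\dagger(\pi_i-\pi_j)\le Ck^{-1}\log^2(2+t_{ij})$.*

*Proof.* The lower bound on $A$ gives $E(c\varepsilon/2)\le C\varepsilon^{d+2}\mathcal E_A(f)$. As in Burago et al. (2014), divide each geodesic into $N$ equal steps. Cauchy–Schwarz and invariance of $dv\,dx$ under the geodesic flow give $E(Nr)\le N^{d+2}E(r)$. In a convex body the intermediate points stay in $M$. This proves (a).

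The map $\exp_x$ covers each metric ball with bounded Jacobian. Hence, for $\varepsilon\le r\le C$,

$$\iint_{\operatorname{dist}(x,y)\le r}|u(x)-u(y)|^2\,dx\,dy\le Cr^{d+2}\mathcal E_A(f). \tag{16}$$

Let $\Pi_r$ average over the cells of an $r$-partition. By (16), $\|u-\Pi_ru\|_2^2\le Cr^2\mathcal E_A(f)$. Since $\Pi_r$ has finite rank, this gives (b).

On the subspace $\Pi_ru=0$, which has codimension at most $Cr^{-d}$, the Rayleigh quotient of $I-A$ is at least $c\varepsilon^2/r^2$. The min–max principle gives (c), using the partition with a single cell for bounded $j$.

By (16), the $\rho_p$-averages of $u$ over two sets of volume at least $cr^d$, whose union has diameter at most $r$, differ by at most $Cr^{1-d/2}\mathcal E_A(f)^{1/2}$. Chain through dyadic balls around $z_i$ and $z_j$. For $d\ge2$ this gives

$$|(\pi_i-\pi_j)^\top f|^2\le C\varepsilon^{2-d}\log^2(2+t_{ij})\,\mathcal E_A(f)=Ck^{-1}\log^2(2+t_{ij})\,f^\top(I-A)f,$$

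which is equivalent to (d). ∎
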